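# Second-order methods inside a mixed oracle: the cost of a compact inner set in min-min problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study jointly convex problems $\min_{x\in Q_x}\min_{y\in Q_y}F(x,y)$ with a mixed oracle that gives gradients in $x$, and values, gradients and Hessians in $y$. The gradient in $x$ is $L_x$-Lipschitz on the whole space, and the third derivative in $y$ is $L_3$-Lipschitz. Convexity is assumed only for $y$ in the compact set $Q_y$, which has a known $\nu$-self-concordant barrier. For diameters $R_x,R_y$ and accuracy $\varepsilon$, put $\kappa=L_xR_x^2/\varepsilon\ge1$, $A=L_3R_y^4/\varepsilon$ and $P=\sqrt\kappa+A^{1/5}$.

We give a deterministic method that makes $\tilde O(P)$ outer and $\tilde O(P+\nu^{1/4}\sqrt P)$ inner calls. In the worst case over sets and dimensions, every randomized method needs $\Omega(P+(\nu\kappa)^{1/4})$ calls in total. For $A\le\kappa^{5/2}$ the oracle complexity is therefore $\tilde\Theta(\sqrt\kappa+(\nu\kappa)^{1/4})$. In general this is neither the sum nor the product of the complexities of the two subproblems.

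A second lower bound shows, without the restriction on $A$, that $\tilde O(P)$ calls suffice in the worst case if and only if $\nu=\tilde O(P^2)$. The exact order remains open when both $A>\kappa^{5/2}$ and $\nu>P^2$.

**Keywords:** min-min problems, mixed oracle, superfast methods, self-concordant barriers, lower bounds.

## Introduction

A structured convex problem often consists of subproblems whose complexities are known, and one wants to know how these complexities combine. We consider the min-min problem

$$\min_{x\in Q_x}\ \min_{y\in Q_y}F(x,y),\tag{1}$$

where $F$ is jointly convex and the two groups of variables have different oracles.

Nested methods for (1) were proposed in [2, 3], and their bounds are products. For gradient oracles in both groups, Kovalev, Gasnikov and Malinovsky [4] replaced the product by a sum.

Ostroukhov [1] placed a tensor method inside the fast gradient method. For $Q_y=\mathbb R^n$ he used Nesterov's superfast method [5], which exploits a Lipschitz third derivative but evaluates only gradients and Hessians. For compact $Q_y$ he obtained the strongly convex bound $\tilde O\big((L_{xy}/\mu_x)^{1/2}(L_3R_y^2/\mu_y)^{1/4}\big)$, where $L_{xy}$ is the joint smoothness constant, and noted that third derivatives are then evaluated. His conclusion lists two tasks among others: a superfast inner method on a compact set, and lower bounds for (1). We address both.

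Without constraints, second-order methods attain the optimal third-order exponent $1/5$ [6, 7]. Superfast methods also admit a composite term when the smooth part is convex on the whole space [8]. These results control the third derivative by using convexity on both sides of the current point. That argument is unavailable if $F$ is convex only on the feasible set. For example, the potential of a transport network with quadratic delays is a cubic polynomial that is convex for nonnegative flows, but not everywhere. Such cubics can be minimized by path following in $\tilde O(\sqrt\nu)$ Newton steps [9]; see also [10].

Under the assumptions of Definition 1 below, the worst-case total number of oracle calls is as follows, up to logarithms.

| Parameters | Lower bound (randomized) | Upper bound (deterministic) |
|---|---|---|
| $\nu\le P^2$ | $P$ | $P$ |
| $\nu>P^2$, $A\le\kappa^{5/2}$ | $(\nu\kappa)^{1/4}$ | $(\nu\kappa)^{1/4}$ |
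| $\nu>P^2$, $A>\kappa^{5/2}$ | $P(\nu/P^2)^{1/32}$ | $P(\nu/P^2)^{1/4}$ |

We count oracle calls only, and explicitly given convex problems are assumed to be solved exactly. The upper bounds hold in every dimension. The lower bounds use specially constructed sets of very large dimension.

Several tools are borrowed. Our acceleration step is a version of the contracting proximal method [11], with Bregman balls as in [12]. The hard functions start from the cubic chain of [13]. Hiding information behind Gaussian perturbations appears in [14, 7]. Smoothed maxima were used for high-order lower bounds in [15], and we take the product kernel from [16].

The next section fixes notation. We then describe two auxiliary algorithms. After that we prove the upper and lower bounds and compare them with nested methods. Open questions are collected at the end.

## Notation and definitions

The letters $C,c$ denote positive absolute constants that may change from line to line. Norms are Euclidean, $\|h\|_B^2=\langle Bh,h\rangle$, and $w=(x,y)$. The oscillation of a function is its maximum minus its minimum. A $\delta$-solution is a feasible point with objective error at most $\delta$.

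**Definition 1.** Problem (1) is *admissible* if the following conditions hold.

1. $Q_x\subset\mathbb R^m$ and $Q_y\subset\mathbb R^n$ are convex compact sets of diameters at most $R_x$ and $R_y$. The set $Q_y$ has nonempty interior and a $\nu$-self-concordant barrier $\phi$, with $\nu\ge1$.
2. $F$ is continuous and jointly convex on $\mathbb R^m\times Q_y$, with oscillation at most $V$ on $Q_x\times Q_y$.
3. $\nabla_xF(\cdot,y)$ is $L_x$-Lipschitz for every $y$, and $\nabla_y^3F(x,\cdot)$ is $L_3$-Lipschitz on $\operatorname{int}Q_y$ for every $x$.

The sets, the barrier and the constants are known to the method. We use $\kappa,A,P$ from the abstract and assume $\kappa\ge1$. The notation $\tilde O$ hides powers of $\Lambda=\ln(2+\nu+\kappa+A+V/\varepsilon)$.

**Definition 2.** At a point of $Q_x\times\operatorname{int}Q_y$, an *outer call* returns $\nabla_xF$, and an *inner call* returns $F$, $\nabla_yF$ and $\nabla_y^2F$.

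The Bregman divergence is $\beta_\psi(u,v)=\psi(v)-\psi(u)-\langle\nabla\psi(u),v-u\rangle$. If $\Phi-\psi$ is convex and $\bar v$ minimizes $\Phi$ on a convex set, then on that set

$$\Phi(v)\ge\Phi(\bar v)+\beta_\psi(\bar v,v).\tag{2}$$

Self-concordance always means standard self-concordance, and $\|h\|_u=\|h\|_{\nabla^2\psi(u)}$. We use the following facts [9; 17, Chapter 5]. If $\|h\|_u<1$, then $u+h\in\operatorname{dom}\psi$ and

$$\|\nabla\psi(u+h)-\nabla\psi(u)\|_u^*\le\frac{\|h\|_u}{1-\|h\|_u}.\tag{3}$$

For all $u,u+h\in\operatorname{dom}\psi$,

$$\beta_\psi(u,u+h)\ge\|h\|_u-\ln(1+\|h\|_u).\tag{4}$$

For $u\in\operatorname{int}Q_y$, $y\in Q_y$ and $0\le\theta\le1/2$, the barrier satisfies

$$\|\nabla\phi(u)\|_u^*\le\sqrt\nu,\qquad\langle\nabla\phi(u),y-u\rangle\le\nu,\qquad\phi(u+\theta(y-u))\le\phi(u)+2\theta\nu.\tag{5}$$

Since $\beta_\psi(v,w)\le\beta_\psi(\bar v,w)+\langle\nabla\psi(\bar v)-\nabla\psi(v),w-v\rangle$, inequalities (3) and (4) give

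$$\beta_\psi(\bar v,v)\le\eta\le c\quad\Longrightarrow\quad\beta_\psi(v,w)\le\beta_\psi(\bar v,w)+C\sqrt\eta\,(1+\beta_\psi(\bar v,w)).\tag{6}$$

Finally, suppose that $q$ has oscillation at most $E$ on $[0,1]$ and that $q'''$ is $E$-Lipschitz. Its cubic Taylor polynomial then has oscillation at most $CE$. Equivalence of norms on polynomials gives

$$|q''(0)|\le CE.\tag{7}$$

## Algorithms used

In this section we minimize $\Phi=g+r+\psi$ on a convex compact set $S$. The functions $g$ and $r$ are continuous and convex. The function $\psi$ is self-concordant, with $\nabla^2\psi\succeq I$ and $S\subset\operatorname{dom}\psi$. Only $g$ is unknown. We denote the minimizer by $w^*$ and the minimum by $\Phi^*$.

### Contraction method

**Algorithm 1.** The input is $z_0,v_0\in S$, $\mathcal E\ge1$, $\tau\in(0,1/2]$ and $\delta\in(0,1]$. Set $\eta=(c\tau\delta/\mathcal E)^2$ and $\mathcal E_t=(1-\tau/2)^t\mathcal E$. For $t=0,1,\dots$, while $\mathcal E_t>\delta$:

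1. Find an $\eta$-solution $v_{t+1}$ of the problem of minimizing
$$\Psi_t(v)=g((1-\tau)z_t+\tau v)+\tau(r+\psi)(v)+(1-\tau)\beta_\psi(v_t,v)\tag{8}$$
over $\{v\in S:\beta_\psi(v_t,v)\le\tau\mathcal E\}$.
2. Let $z_{t+1}$ be whichever of $z_t$ and $(1-\tau)z_t+\tau v_{t+1}$ has the smaller value of $\Phi$.

Return the last point $z_t$.

**Lemma 1.** Suppose that $\Phi(z_0)-\Phi^*+\beta_\psi(v_0,w^*)\le\mathcal E$. Then Algorithm 1 returns a $\delta$-solution after $O(\tau^{-1}\ln(2\mathcal E/\delta))$ steps. The error of $v_t$ in problem (8) is at most the oscillation of $\Phi$ on $S$.

*Proof.* Assume $\Phi^*=0$, and add the constant $(1-\tau)(r+\psi)(z_t)$ to $\Psi_t$. By convexity,

$$\Phi((1-\tau)z_t+\tau v)\le\Psi_t(v)\le(1-\tau)\big(\Phi(z_t)+\beta_\psi(v_t,v)\big)+\tau\Phi(v).$$

This proves the last claim.

We show by induction that $U_t=\Phi(z_t)+\beta_\psi(v_t,w^*)\le\mathcal E_t$. Let $\bar v$ solve (8), and let $\lambda\ge0$ be the multiplier of the ball constraint, for which $v_t$ is a Slater point. The function $\Psi_t+\lambda\beta_\psi(v_t,\cdot)-(1+\lambda)\psi$ is convex. Complementary slackness and (2) give

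$$\Psi_t(\bar v)+\lambda\tau\mathcal E+(1+\lambda)\beta_\psi(\bar v,w^*)\le(1-\tau)U_t+\lambda\beta_\psi(v_t,w^*).$$

Since $\Phi(z_{t+1})\le\min\{\Phi(z_t),\Psi_t(\bar v)+\eta\}$, we obtain

$$(1+\lambda)\big(\Phi(z_{t+1})+\beta_\psi(\bar v,w^*)\big)\le\eta+(1-\tau)U_t+\lambda(U_t-\tau\mathcal E)\le\eta+(1+\lambda)(1-\tau)\mathcal E_t.$$

By (2), $\beta_\psi(\bar v,v_{t+1})\le\eta$. Hence (6) gives $U_{t+1}\le(1-\tau)\mathcal E_t+\tau\delta/2\le\mathcal E_{t+1}$. ∎

### Second-order method for a contracted problem

Let $S_x$ and $S_y$ be the projections of $S$. Condition (9) below replaces convexity on the whole space.

**Lemma 2.** Let $K\ge1$ and $\psi(w)=\psi_x(x)+\psi_y(y)$. Assume the following.

1. A point $w_0\in S$ is known with $\beta_\psi(w_0,\cdot)\le225K$ on $S$.
2. $g$ is convex on $\mathbb R^m\times Y$, where $Y\supset S_y$ is open and convex. Moreover, $\nabla_xg$ is $1$-Lipschitz in $x$, and $\nabla_y^3g$ is $K^{-1}$-Lipschitz in $y$.
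3. For all $u,v\in S_y$ and all $h$ with $\|h\|_v<1$ in the local norm of $\psi_y$,
$$(1-K^{-3})u+K^{-3}(v+h)\in Y.\tag{9}$$
4. The oscillations of $g$ on $S_x\times S_y$ and of $r+\psi$ on $S$ are at most $V'$.

Then a $\delta$-solution can be found with $O(\Lambda')$ outer and $O(K\Lambda'^3)$ inner calls for $g$, where $\Lambda'=\ln(2+K+V'+1/\delta)$.

*Proof.* Move an affine function from $\psi$ to $r$ so that $\psi=\beta_\psi(w_0,\cdot)$. Then $0\le\psi\le225K$ on $S$, and $(\operatorname{diam}S)^2\le CK$.

Let $u=(x_u,y_u)\in S$ satisfy $\Phi(u)-\Phi^*\le E$, where $E\ge\delta$ is known. It suffices to find a point with error at most $(1-c_1)E$, for an absolute constant $c_1>0$, using one outer and $O(K\Lambda'^2)$ inner calls.

*Step 1: a metric.* Put $G(y)=g(x_u,y)$, and define the affine matrix function

$$H(y)=\nabla^2G(y_u)+\nabla^3G(y_u)[y-y_u]+C_1I.$$

Choose the absolute constant $C_1$ so that

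$$0\preceq\nabla^2G(y)\preceq H(y)\preceq\nabla^2G(y)+2C_1I\tag{10}$$

for all $y\in Y$ within distance $\operatorname{diam}S+1$ of $y_u$. The function $H$ is used only in the analysis. The method computes $B=\nabla^2G(y_u)+2C_1I\succeq H(y_u)$.

By (2), $\beta_g(w^*,u)+\frac12\|u-w^*\|^2\le E$. Consider the nonnegative convex function

$$q(s)=\beta_g\big(w^*,(x_u,\ y_u+s(y^*-y_u))\big),\qquad0\le s\le1.$$

We have $q(0)\le E$ and $q(1)\le\frac12\|x_u-x^*\|^2\le E$. The Lipschitz constant of $q'''$ is at most $K^{-1}\|y^*-y_u\|^4\le CE$. Therefore (7) gives

$$\|y^*-y_u\|_B^2\le CE.\tag{11}$$

*Step 2: a model.* Define

$$M_0(w)=G(y)+\langle\nabla_xg(u),x-x_u\rangle+\tfrac12\|x-x_u\|^2+(r+\psi)(w),\qquad M(w)=M_0(w)+\tfrac12\|y-y_u\|_B^2.$$

The point $(u+w)/2$ is also the midpoint of $(x_u,y)$ and $(x,y_u)$. Hence

$$\Phi\big(\tfrac{u+w}2\big)\le\tfrac12\Phi(u)+\tfrac12M_0(w).\tag{12}$$

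In particular, $M_0\ge\Phi^*-E$ on $S$.

For $0<s\le1/2$, write

$$(x_u,\ y_u+s(y^*-y_u))=sw^*+(1-s)\Big(x_u-\tfrac{s}{1-s}(x^*-x_u),\ y_u\Big).$$

Convexity, smoothness in $x$ and (11) now give

$$M(u+s(w^*-u))\le(1-s)\Phi(u)+s\Phi^*+Cs^2E.$$

Thus $\min_SM\le\Phi^*+(1-4c_1)E$ for a small $c_1$. If $w$ is a $2c_1E$-solution for $M$, then (12) shows that $(u+w)/2$ has error at most $(1-c_1)E$.

*Step 3: contraction.* Define $\alpha\in(0,1)$ by $1/\alpha=1+c_1E/(225K)$, so that $\alpha E\le CK$. Put

$$\chi=\psi+\tfrac\alpha2\|y-y_u\|_B^2,\qquad\Phi'=\alpha M+(1-\alpha)\psi=\alpha G+r'+\chi.$$

Here $r'$ is known and convex. Since $M\le\Phi'/\alpha\le M+c_1E$, it is enough to minimize $\Phi'$ to accuracy $\min\{1,\alpha c_1E\}$.

Let $w'$ minimize $\Phi'$. From $M(u)=\Phi(u)$ and $M_0\ge\Phi^*-E$ we get

$$\Phi'(u)-\Phi'(w')\le3\alpha E,\qquad\tfrac12\|y'-y_u\|_B^2\le3E.$$

For $v_0=\arg\min_S\chi$, inequality (2) gives $\beta_\chi(v_0,w')\le\chi(w')\le CK$. We may therefore apply Algorithm 1 to $\Phi'$, with $\chi$ in place of $\psi$, $z_0=u$, $\mathcal E=CK$ and $\tau=1/(11\mathcal E)$. It takes $O(K\Lambda')$ steps.

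*Step 4: solving (8).* In this step $z_t$, $v_t$ and $v$ denote inner components. If $v=v_t+h$ is feasible in (8), then $\beta_{\psi_y}(v_t,v)\le1/11$, so $\|h\|_{v_t}<1/2$ by (4). Apply (9) to $y_u$, $v_t$ and $\pm2h$. Since $H$ is affine and positive semidefinite at the resulting points,

$$\pm\big(H(v)-H(v_t)\big)\preceq\tfrac12\big(H(v_t)+K^3B\big).$$

Set $J(v)=\tau^2H((1-\tau)z_t+\tau v)+B$. We have $H(z_t)\succeq0$ and $\tau K\le1$. Multiplying the last inequality by $\tau^3$ therefore gives $\pm(J(v)-J(v_t))\preceq\frac12J(v_t)$.

Let $\Gamma(v)=G((1-\tau)z_t+\tau v)+\frac12\|v-y_u\|_B^2$. By (10), $\nabla^2\Gamma\preceq J\preceq2\nabla^2\Gamma$. Consequently, on the feasible set of (8),

$$\tfrac14\nabla^2\Gamma(v_t)\preceq\nabla^2\Gamma(v)\preceq3\nabla^2\Gamma(v_t).$$

The objective of (8) is $\alpha\Gamma$ plus a known convex function. The proximal gradient method with the fixed inner metric $3\alpha\nabla^2\Gamma(v_t)$ multiplies its error by at most $11/12$ per step.

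By assumption 4 and (7), the oscillation of $\Phi'$ is at most $C(V'+K)$. By Lemma 1 this bounds the initial error, so $O(\Lambda')$ inner calls solve (8). ∎

## Results obtained

### Upper bound

**Theorem 1.** For every admissible problem, a deterministic method finds an $\varepsilon$-solution with $O(P\Lambda^3)$ outer calls and $O\big((P+\nu^{1/4}\sqrt P)\Lambda^5\big)$ inner calls.

*Proof.* Set

$$\tau=\frac1{6P},\qquad K=\max\{1,(\nu\tau^2)^{1/4}\},\qquad N=\frac K\tau,\qquad\theta=\frac\tau{K^3}.$$

Then $\theta\nu\le N$ and $N\le C(P+\nu^{1/4}\sqrt P)$. Rescale the variables so that $R_x^2=R_y^2=N$. This preserves $\kappa$ and $A$.

Fix a minimizer $w^*$ of (1), with value $F^*$. A stage starts from a number $\Delta\ge\varepsilon$ and a point $\hat w\in Q_x\times\operatorname{int}Q_y$ such that

$$F(\hat w)-F^*\le\Delta,\qquad\langle\nabla\phi(\hat y),\hat y-y^*\rangle\le12\nu.\tag{13}$$

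Initially, $\hat y$ is the minimizer of $\phi$ and $\Delta=V$. We show that one stage restores (13) with $4\Delta/5$ in place of $\Delta$. Then $O(\Lambda)$ stages suffice.

*The problem of a stage.* Let

$$S=Q_x\times\{y\in Q_y:\langle\nabla\phi(\hat y),\hat y-y\rangle\le12\nu\},$$

and write $w^+=(\hat w+w)/2$. Define $\Phi=g+r+\psi$ by

$$g(w)=\frac{120N}\Delta F(w^+),\qquad r(w)=\frac{15N}\nu\phi(y^+),$$

$$\psi(w)=\tfrac12\|w-\hat w\|^2+\beta_\phi\big(\hat y,\ \hat y+\theta(y-\hat y)\big).$$

By (5) and the definition of $S$, on $S$ we have $0\le\psi\le15N$ and $-90N\le r-r(\hat w)\le15N$. The stage computes a $\delta$-solution $w$ for $\Phi$, with $\delta=c/\nu$, and returns $w^+$.

*Preservation of (13).* Let $\bar w$ be the exact minimizer of $\Phi$, and put

$$\zeta=\Big\langle\nabla\phi(\bar y^+),\ \frac{\hat y+y^*}2-\bar y^+\Big\rangle.$$

By (5), $\zeta\le\nu$. Since $w^*\in S$, optimality of $\bar w$ and convexity give

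$$(g+\psi)(\bar w)\le(g+\psi)(w^*)+15N\zeta/\nu.\tag{14}$$

The value of $F$ at $(\hat w+w^*)/2$ is at most $F^*+\Delta/2$, so $g(w^*)-g(\bar w)\le60N$. Thus (14) gives $\zeta\ge-5\nu$, and

$$\langle\nabla\phi(\bar y^+),\bar y^+-y^*\rangle=-2\zeta+\langle\nabla\phi(\bar y^+),\hat y-\bar y^+\rangle\le11\nu.\tag{15}$$

We now pass from $\bar w$ to $w$, using the local norm of $\phi$ at $\bar y^+$. By (2), $\beta_\phi(\bar y^+,y^+)\le\nu\delta$. Hence $\varrho=\|y^+-\bar y^+\|_{\bar y^+}$ is as small an absolute constant as we wish.

By (5) and (15), $\beta_\phi(\bar y^+,(\bar y^++y^*)/2)\le7\nu$, so (4) gives $\|y^*-\bar y^+\|_{\bar y^+}\le C\nu$. By (3) and (5), replacing $\bar y^+$ with $y^+$ changes the left side of (15) by at most $C\varrho\nu\le\nu$. This proves the second part of (13).

Next, $r(\bar w)-r(w)\le15N\varrho\le N$. Together with (14), this gives

$$g(w)\le(g+\psi)(\bar w)+N+\delta\le g(w^*)+32N.$$

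Therefore $F(w^+)-F^*\le(\frac12+\frac{32}{120})\Delta\le\frac45\Delta$.

*Cost of a stage.* Apply Algorithm 1 with $z_0=v_0=\hat w$, $\mathcal E=225N$ and the above $\tau$. The hypothesis of Lemma 1 holds because $120+90+15=225$. There are $O(P\Lambda)$ steps.

We check that each problem (8) satisfies the assumptions of Lemma 2. Its ball has Bregman radius $\tau\mathcal E=225K$. Its unknown part has the two Lipschitz constants at most

$$30\kappa\tau^2\le1\qquad\text{and}\qquad7.5\,A\tau^5/K\le1/K.$$

The oscillations are at most $CN(1+V/\varepsilon)$.

It remains to check (9). Let $z$ be the inner component of $z_t$, and take

$$Y=\Big\{y:\ \tfrac12\hat y+\tfrac{1-\tau}2z+\tfrac\tau2y\in\operatorname{int}Q_y\Big\}\supset Q_y.$$

For $u,v,h$ as in (9), the point $v+h$ lies in $\operatorname{dom}\psi_y$. This means that $p=\hat y+\theta(v+h-\hat y)\in\operatorname{int}Q_y$. Substituting the point (9) into the definition of $Y$ gives

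$$\tfrac\theta2\hat y+\tfrac{1-\tau}2z+\tfrac{\tau-\theta}2u+\tfrac12p.$$

This convex combination lies in $\operatorname{int}Q_y$.

By Lemma 2, each step costs $O(\Lambda)$ outer and $O(K\Lambda^3)$ inner calls. Multiplying by the numbers of steps and stages proves the theorem. ∎

**Corollary 1.** Suppose in addition that $F-\frac{\mu_x}2\|x\|^2-\frac{\mu_y}2\|y\|^2$ is jointly convex, with $\mu_x,\mu_y>0$. Then the bounds of Theorem 1 hold, up to a further logarithm, with $\kappa=L_x/\mu_x$ and $A=L_3R_y^2/\mu_y$.

*Proof.* Around a point with error at most $\Delta$, intersect $Q_x$ and $Q_y$ with balls of radii $\sqrt{2\Delta/\mu_x}$ and $\sqrt{2\Delta/\mu_y}$. The minimizer is retained, and the barrier parameter grows by one. For accuracy $\Delta/2$, the parameters of Theorem 1 are at most $16L_x/\mu_x$ and $16L_3R_y^2/\mu_y$. Repeat, always intersecting the original sets. ∎

### Inner problem with a hidden path

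We first build sets whose barrier parameter does not grow with the dimension. The following calculation is standard; compare [17, §5.1].

**Lemma 3.** Let $\varphi\ge0$ be self-concordant with $\varphi(0)=0$, and let $\vartheta\ge1$. The intersection of $\{\varphi\le\vartheta\}$ with a ball centered at zero has a $5\vartheta$-self-concordant barrier.

*Proof.* Along a line put $s=\vartheta-\varphi$, $a=\sqrt{\varphi''/s}$ and $b=|\varphi'|/s$. The first derivative of $-\ln s$ has modulus $b$, and the second equals $a^2+b^2$. The third has modulus at most

$$2\sqrt\vartheta\,a^3+3a^2b+2b^3\le2(1+\sqrt\vartheta)(a^2+b^2)^{3/2}.$$

Thus $-(1+\sqrt\vartheta)^2\ln s$ is a barrier with parameter at most $4\vartheta$. The ball adds one. ∎

Fix integers $T\ge2$ and $D$. Index the coordinates of $y$ by *nodes* $(t,i)$ and *arcs* $(t,i,j)$, where $1\le t\le T$ and $1\le i,j\le D$. The arc $(t,i,j)$ leaves $(t,i)$ and, for $t<T$, enters $(t+1,j)$.

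For $\lambda>0$, define the nonnegative self-concordant function

$$\omega_\lambda(s,z)=\frac{2s}\lambda-\ln\frac{(s+\lambda)^2-\|z\|^2}{\lambda^2},\qquad\|z\|<s+\lambda.$$

Let $\varphi_\lambda(y)$ be the sum of all terms $\omega_\lambda(s,z)$ in which $s$ is a node coordinate and $z$ is the vector of its outgoing arcs or, for $t>1$, of its incoming arcs.

Set $i_0=1$, and choose $i_1,\dots,i_T$ independently and uniformly from $\{1,\dots,D\}$. Define the linear forms

$$s_t(y)=y_{(t,i_{t-1})},\qquad a_t(y)=y_{(t,i_{t-1},i_t)},\qquad\ell_t=s_t-a_t.$$

The forms $\ell_t$ are orthogonal and have norm $\sqrt2$. Let $y^\circ$ be the indicator of the $2T$ coordinates on this path. Then $\ell_t(y^\circ)=0$, and $\varphi_\lambda(\sigma y^\circ)\le4T\sigma/\lambda$ for $\sigma\ge0$.

On $\operatorname{dom}\varphi_\lambda$ we have $\ell_t\ge-\lambda$ and $s_{t+1}-a_t\ge-\lambda$. Hence $\sum_t\ell_t\ge s_1-a_T-T\lambda$. By Hölder's inequality, on this domain

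$$T\lambda\le\tfrac1{20},\quad a_T\le\tfrac1{20}\quad\Longrightarrow\quad T^2\sum_t\ell_t^3\ge\big(s_1-\tfrac1{10}\big)_+^3-\tfrac1{8000}.\tag{16}$$

A single Hessian of $\sum_t\ell_t^3$ at a generic point reveals the whole path. An arbitrarily small random cubic prevents this.

**Lemma 4.** Fix $T$ and $\varsigma>0$. There are random cubic forms $\mathcal G$, independent of the path, with the following properties as $D\to\infty$.

1. With probability tending to one, $|\mathcal G(y)|\le\varsigma\|y\|^3$ for all $y$.
2. For each $D$, consider any randomized procedure with $T$ rounds. In round $j$ it chooses points $x^j,y^j$ of norm at most $\sqrt{2T}$. It is then told $i_j$ and the value, gradient and Hessian at $y^j$ of
$$\mathcal C=T^2\sum_t\ell_t^3+\mathcal G.$$
At both $x^j$ and $y^j$, the forms $a_t$ with $t\ge j$ and $s_t$ with $t>j$ tend to zero in probability.

*Proof.* For a node $k$ with coordinate $s$ and outgoing arcs $z$, let

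$$q_k(y)=(s^2,\ sz_1,\dots,sz_D,\ z_1^2,\dots,z_D^2).$$

Then $\sum_k\|q_k(y)\|\le\|y\|^2$. Let $y_{\rm nd}$ be the vector of node coordinates, and put

$$\mathcal G_\gamma(y)=\frac\eta D\sum_{a,b,d}\gamma_{abd}\,y_ay_by_d+\frac\eta{\sqrt D}\sum_k\langle q_k(y),G_ky_{\rm nd}\rangle.\tag{17}$$

The first sum runs over all triples of coordinates. The vector $\gamma$ collects the numbers $\gamma_{abd}$ and the entries of the matrices $G_k$. We take $\mathcal G=\mathcal G_\gamma$ with $\gamma$ standard Gaussian.

By the usual net argument, with probability tending to one the tensor $(\gamma_{abd})$ has operator norm at most $C\sqrt T\,D$, and every $G_k$ has norm at most $C\sqrt{TD}$. Choosing $\eta=c\varsigma/\sqrt T$ proves the first claim.

*Two experiments.* Every cubic form can be written as (17). Choose $e_t$, depending only on $(i_{t-1},i_t)$, with $\mathcal G_{e_t}=T^2\ell_t^3$. Let $V_j$ be the orthogonal complement of the space of vectors $e$ for which $\mathcal G_e$ has zero value, gradient and Hessian at $y^1,\dots,y^j$. Let $\Pi_j$ be the orthogonal projector onto $V_j\cap V_{j-1}^\perp$, where $V_0=\{0\}$. Put

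$$Z_j=\Pi_j\gamma+b_j,\qquad b_j=\Pi_j\sum_{t>j}e_t.$$

The answer in round $j$ depends only on the projection of $\gamma+\sum_te_t$ onto $V_j$. This projection equals $\sum_{k\le j}\big(Z_k+\Pi_k\sum_{t\le k}e_t\big)$. It can therefore be computed from the queries, $i_1,\dots,i_j$ and $Z_1,\dots,Z_j$.

Let $\mathcal F_j$ be generated by the seed, the whole path and $Z_1,\dots,Z_j$. Given $\mathcal F_{j-1}$, the vector $Z_j$ is a standard Gaussian on the range of $\Pi_j$, shifted by the $\mathcal F_{j-1}$-measurable vector $b_j$. Denote this law by $\mathbb P$.

Let $\mathbb P_0$ be the law obtained by omitting the shifts and computing the answers by the same formula. Under $\mathbb P_0$, the first $j$ queries are independent of $i_j,\dots,i_T$. Each quantity in the second claim then has second moment at most $2T/D$. So the claim holds under $\mathbb P_0$, and it remains to transfer it to $\mathbb P$.

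*Size of the shifts.* Fix $t>j$, and identify linear forms with vectors. Project $s_t$ onto the span of the node parts of $y^1,\dots,y^j$, and project $a_t$ onto the span of their arc parts. Call the results $\rho_1$ and $\rho_2$. By independence,

$$\mathbb E_0\|\rho_1\|^2\le T/D,\qquad\mathbb E_0\|\rho_2\|^2\le T/D^2.$$

Put $\rho=\rho_1-\rho_2$. The form $\ell_t-\rho$ vanishes at $y^1,\dots,y^j$, so its cube has zero value, gradient and Hessian there. Hence $\|\Pi_je_t\|\le\|e\|$ for every $e$ such that

$$T^{-2}\mathcal G_e=\ell_t^3-(\ell_t-\rho)^3=3\ell_t^2\rho_1+\big(\rho^3-3\ell_t\rho^2-3\ell_t^2\rho_2\big).$$

The monomials of $\ell_t^2$ are entries of one vector $q_k$. We can therefore represent $3\ell_t^2\rho_1$ by the second sum in (17), and the bracket by the first. This gives

$$\|e\|\le CT^2\eta^{-1}\big(\sqrt D\,\|\rho_1\|+D\|\rho_1\|^2+D\|\rho_2\|\big).$$

Thus $\mathbb E_0\|b_j\|$ is bounded uniformly in $D$.

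*Transfer.* We use contiguity in the sense of Le Cam. We prove by induction on $j$ that a sequence of $\mathcal F_j$-events with vanishing $\mathbb P_0$-probability also has vanishing $\mathbb P$-probability. For $j=0$ the two laws coincide.

Let $\mathcal A_D$ be such a sequence, and put $\pi_D=\mathbb P_0(\mathcal A_D\mid\mathcal F_{j-1})$. Under $\mathbb P_0$, the variables $\pi_D$ tend to zero in probability and $\|b_j\|$ is bounded in probability. By the induction hypothesis, both statements also hold under $\mathbb P$. The Cauchy–Schwarz inequality for a Gaussian likelihood ratio gives

$$\mathbb P(\mathcal A_D\mid\mathcal F_{j-1})\le\min\big\{1,\ \exp(\|b_j\|^2/2)\sqrt{\pi_D}\big\}.$$

The right side tends to zero in $\mathbb P$-probability, so $\mathbb P(\mathcal A_D)\to0$. ∎

### Lower bounds

Suppose that, for all sets and dimensions, a randomized method solves every admissible problem with parameters $\kappa,A,\nu$ to accuracy $\varepsilon$, with probability at least $1/2$ and at most $\mathcal N$ calls in total. We may let every call return both kinds of answers. In all the instances below, $V/\varepsilon$ is polynomial in $\kappa+A+\nu$.

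**Theorem 2.** Every such method satisfies

$$\mathcal N+1\ge c\big(\sqrt\kappa+A^{1/5}+(\nu\kappa)^{1/4}\big).$$

The first and third terms are necessary even when $F(x,\cdot)$ is a polynomial of degree at most three.

*Proof.* We use [7, Proposition 3.1]. For every integer $k\ge1$ and sufficiently large dimension, it gives a distribution on smooth convex functions with a minimizer of norm one, Hessian norm at most $Ck^2$ and a $Ck^5$-Lipschitz third derivative. After $k-1$ third-order calls, every randomized method has error at least $4$ with probability at least $3/4$. Using such a function in either group of variables, on a unit ball, proves the first two terms.

Now put

$$T=\lfloor c(\nu\kappa)^{1/4}\rfloor,\qquad\lambda=\frac\kappa{1536\,T^3},\qquad\mu=12T^2\lambda.$$

We may assume $T\ge2\sqrt\kappa$, since otherwise the third term is bounded by a multiple of the first. Then $T\lambda\le1/20$. Let $x$ have the same coordinates as $y$, and take

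$$Q_x=\{\|x\|^2\le2T\},\qquad Q_y=\{\|y\|^2\le2T,\ \varphi_\lambda(y)\le4T/\lambda\}.$$

By Lemma 3, the barrier parameter is at most $CT^4/\kappa\le\nu$.

With $\delta=\min\{1,1/(100\mu T)\}$, define

$$\Xi(x)=\|x\|^2-\tfrac12\sum_t\big(s_t(x)+a_t(x)-\delta\big)_+^2,$$

$$F(x,y)=\mathcal C(y)+\frac{\|y\|^2}{100T}-s_1(y)+\mu\big(\|y-x\|^2+\Xi(x)\big).\tag{18}$$

The last term makes the cubic convex and almost vanishes at $(y^\circ,y^\circ)$. Its Hessian in $y$ is a multiple of the identity, and so says nothing about the path.

Choose $\varsigma$, depending only on $T$, so small that on the event in Lemma 4(1) the function $\mathcal G+\|y\|^2/(100T)$ is convex on $Q_y$ and $|\mathcal G|\le10^{-4}$ there.

*Admissibility.* The forms $(s_t\pm a_t)/\sqrt2$ are orthonormal, and $s^2-(s-\delta)_+^2$ is convex and nonnegative. Thus $\Xi-\frac12\sum_t\ell_t^2$ is convex and nonnegative. As quadratic forms,

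$$\|y-x\|^2+\tfrac12\sum_t\ell_t(x)^2\ge\tfrac14\sum_t\ell_t(y)^2.$$

The function $T^2s^3+\mu s^2/4$ is convex for $s\ge-\lambda$. Hence $F$ is jointly convex on $\mathbb R^m\times Q_y$.

We have $L_x=4\mu$, $L_3=0$ and $R_x^2=8T$. With $\varepsilon=1/4$, this gives $L_xR_x^2/\varepsilon=\kappa$. Other constants with the same parameters are obtained by rescaling.

*The run of the method.* Suppose that the method makes at most $T-1$ calls, and regard its output $(\hat x,\hat y)$ as the query of round $T$. Simulate call $j$ by keeping only the terms $t\le j$ in $\Xi$. This is a procedure of the kind described in Lemma 4.

With probability tending to one, all omitted terms vanish near their queries, so the simulation coincides with the true run. With probability tending to one we also have $a_T(\hat y)\le1/20$. Then (16) gives

$$F(\hat x,\hat y)\ge\min_s\big\{(s-\tfrac1{10})_+^3-s\big\}-10^{-3}>-\tfrac12.$$

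On the other hand, $\Xi(y^\circ)\le2T\delta$, so $F(y^\circ,y^\circ)\le-0.95$. For large $D$, with probability greater than $1/2$ the instance is admissible and the method fails. This contradicts the assumed guarantee. ∎

The next bound covers the range in which the inner term $A^{1/5}$ dominates $P$.

**Theorem 3.** Every such method satisfies $\mathcal N+1\ge c\,\nu^{1/32}A^{3/16}$.

*Proof.* For integers $J,T\ge2$, we construct instances that do not depend on $x$, require at least $JT$ calls, and have parameters

$$\nu'\le CJ^2T^4,\qquad A'\le CJ^5T^{14/3}.\tag{19}$$

This is sufficient. Indeed, for $A>0$ define $J_0,T_0>0$ by $\nu=J_0^2T_0^4$ and $A=J_0^5T_0^{14/3}$. Then

$$J_0T_0=\nu^{1/32}A^{3/16}=A^{1/5}T_0^{1/15}=\nu^{1/4}J_0^{1/2}.$$

If $J_0$ or $T_0$ is below a fixed constant, the claim follows from Theorem 2. Otherwise take $J=\lfloor cJ_0\rfloor$ and $T=\lfloor cT_0\rfloor$.

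*One block.* Let $\lambda=c/T^3$ and $|u|=\|u\|/\sqrt{2T}$. On $\{u\in\operatorname{dom}\varphi_{2\lambda}:|u|\le1\}$ define

$$f_0(u)=\big(1+10^3\mathcal C(u)\big)^{1/3}+|u|^2-10s_1(u)+1.$$

First suppose that $\mathcal G=0$. Write $\xi_t=10T^{2/3}\ell_t(u)$, $d_t=10T^{2/3}\ell_t(h)$ and $p=1+\sum_t\xi_t^3$. Since $\ell_t\ge-2\lambda$, we have $p\ge7/8$ and $\sum_t|\xi_t|^3\le p$. By the Cauchy–Schwarz inequality, the second derivative of $p^{1/3}$ along $h$ satisfies

$$2p^{-5/3}\Big(p\sum_t\xi_td_t^2-\Big(\sum_t\xi_t^2d_t\Big)^2\Big)\ge2p^{-2/3}\sum_t(\xi_t-|\xi_t|)d_t^2\ge-CT^3\lambda|h|^2\ge-|h|^2.$$

Thus $f_0$ is $1$-strongly convex in the norm $|\cdot|$.

For $1\le k\le3$, the $k$th derivative of $p$ along $h$ is at most $Cp^{1-k/3}\|d\|^k$ in modulus, and $\|d\|\le CT^{7/6}|h|$. Hence, in the norm $|\cdot|$,

$$|f_0|\le CT^{7/6},\qquad\|\nabla^kf_0\|\le CT^{7k/6}\quad(1\le k\le4).$$

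Choose $\varsigma$, depending only on $T$, so small that convexity and these bounds persist on the event in Lemma 4(1), and that $|\mathcal G|\le10^{-4}$ on the domain. Then $f_0(0)=2$ and $f_0(y^\circ)\le-6$. By (16), $f_0(u)\ge0$ whenever $a_T(u)\le1/20$.

A *block* is a pair $(\sigma,y)$, with squared norm $\sigma^2+|y|^2$, in the domain of

$$\hat\varphi(\sigma,y)=\varphi_\lambda(y)+\omega_{1/2}\big(\sigma,\ y/\sqrt{2T}\big).$$

On this domain $1+\sigma\ge\max\{1/2,|y|\}$, so $y/(1+\sigma)$ lies in the domain of $f_0$. The perspective

$$f(\sigma,y)=(1+\sigma)f_0\big(y/(1+\sigma)\big)$$

is convex. The $k$th derivative of the map $y/(1+\sigma)$ has norm at most $C(1+\sigma)^{-k}$. Therefore $\|\nabla^kf\|\le CT^{7k/6}$ for $1\le k\le4$. Also, $f(0)=2$, and $f(\sigma,\sigma y^\circ)\le2-6\sigma$ for $\sigma\ge0$.

*Joining blocks.* The inner variable $z$ consists of $J$ groups of $D$ blocks. In group $b$, choose one block $z_b$ uniformly and give it an independent copy $f_b$ of the random function $f$. Put

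$$F(z)=\Sigma\big(f_1(z_1)-6,\ \dots,\ f_J(z_J)-6J\big),\qquad\Sigma(t)=\mathbb E\max_b(t_b+\zeta_b).$$

The variables $\zeta_b$ are independent. Each is a sum of three independent variables with a fixed smooth even density, supported in $[-1/3,1/3]$ and of finite Fisher information $\mathcal I$.

The function $\Sigma$ is convex and monotone, and $\max\le\Sigma\le\max+1$. Placing one derivative on the maximum and each further derivative on a separate convolution factor gives $\|\nabla^k\Sigma\|\le\mathcal I^{(k-1)/2}$ for $1\le k\le4$. The blocks are orthogonal, so the chain rule gives $\|\nabla^4F\|\le CT^{14/3}$.

Let $z^\circ$ equal $(2J,2Jy^\circ)$ on each chosen block, with that block's own path, and zero elsewhere. Its squared norm is $8J^3$, and $F(z^\circ)\le-12J$. Define the feasible set by bounding the squared norm by $8J^3$ and the sum of $\hat\varphi$ over all blocks by $CJ^2T^4$. This set contains $z^\circ$. With $\varepsilon=J$, Lemma 3 and the derivative bound give (19).

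*The run of the method.* Divide $JT$ queries, counting the output as the last one, into $J$ phases of length $T$. In phase $b$, simulate the answers using only the first $b$ groups. Apply Lemma 4 to the points $y/(1+\sigma)$ of the block $z_b$, treating all other randomness as part of the seed. With probability tending to one, $f_b(z_b)\ge0$ throughout the phase.

For $b'>b$, the chosen block is independent of these queries, so its expected squared norm is at most $8J^3/D$. Thus, with probability tending to one, $f_{b'}(z_{b'})\le3$. Every omitted argument of $\Sigma$ is then at least $3$ below the $b$th, and has no effect near the query.

The simulation therefore coincides with the true run with probability tending to one. Its output has $F\ge-6J$, which is an error of at least $6J>\varepsilon$. ∎

Combining the three theorems gives the table in the introduction.

**Corollary 2.** Let $\mathcal N^*$ be the smallest total number of calls that suffices for all admissible problems with parameters $\kappa\ge1$, $A$, $\nu$, over all sets and dimensions. Let $V/\varepsilon$ be a sufficiently large fixed power of $2+\kappa+A+\nu$. For both deterministic and randomized methods,

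$$cP\Big(1+\frac\nu{P^2}\Big)^{1/32}\le\mathcal N^*+1\le CP\Big(1+\frac\nu{P^2}\Big)^{1/4}\Lambda^5.$$

Hence $\mathcal N^*=\tilde O(P)$ if and only if $\nu=\tilde O(P^2)$. If $A\le\kappa^{5/2}$, then

$$\mathcal N^*+1=\tilde\Theta\big(\sqrt\kappa+(\nu\kappa)^{1/4}\big).$$

**Remark 1.** Compare Corollary 1 with the nested bound of [1], which has the form $\tilde O(\sqrt\kappa\,A^{1/4})$. Every convex body in $\mathbb R^n$ has a barrier with $\nu=O(n)$ [9]. Since $\nu^{1/4}\sqrt P\le P+\sqrt\nu$, on any such $Q_y$ we need

$$\tilde O\big(\sqrt\kappa+A^{1/5}+\sqrt n\big)$$

calls and no third derivatives. Unlike [1], we assume that $F$ is defined for all $x\in\mathbb R^m$ and that strong convexity is joint. Separate strong convexity does not make the outer problem strongly convex, as $(x-y)^2$ shows.

The mixed term is also necessary under joint strong convexity. Adding $\|w\|^2/(100T)$ to (18) changes the values by at most $0.04$ and gives $L_x/\mu_x\le3\kappa$.

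**Remark 2.** The additive law of [4] fails for this mixed oracle. Take $A=0$ and $\nu=\kappa^2$. With exact inner solutions, the outer problem takes $O(\sqrt\kappa)$ steps, and one third-order call would supply each inner solution. For fixed $x$, Theorem 1 solves the inner problem with $\tilde O(\nu^{1/4})=\tilde O(\sqrt\kappa)$ second-order calls. The sum of these costs is $\tilde O(\kappa^{1/2})$ and their product is $\tilde O(\kappa)$. The complexity of the whole problem is $\tilde\Theta(\kappa^{3/4})$.

## Conclusion

For admissible min-min problems, a compact inner set leaves the worst-case bound $\tilde O(P)$ intact exactly up to the threshold $\nu\approx P^2$. Beyond it, and for $A\le\kappa^{5/2}$, the oracle complexity is $(\nu\kappa)^{1/4}$ up to logarithms, and randomization does not reduce it.

Several questions remain. For $A>\kappa^{5/2}$ and $\nu>P^2$, the exponents $1/32$ and $1/4$ do not match. Our lower bounds concern the total number of calls and give no explicit bound on the dimension. They therefore leave open the trade-off between outer and inner calls, and the exact complexity for moderate $n$. Finally, we have not optimized the logarithmic factors or the arithmetic cost of the auxiliary problems.
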